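# On the Complexity of the Discrete 1-Center Problem with Expected Euclidean Costs

Claude

*Autonomous unpublished manuscript*

**Abstract** Puerto, Rodríguez-Chía and Tamir solved the discrete planar 1-center problem, with $n$ customers and $m$ candidate sites, in nearly linear time when the costs can be brought to a piecewise quadratic form of constant size. We show that this saving over enumeration does not extend to expected Euclidean distances with large supports. Let the two coordinates of each customer be independent and uniform over lists of $p$ given reals. For $m\ge3$ and $p$ above a constant, every randomized algebraic computation tree that solves the problem exactly has depth $\Omega(np^2\min\{m,p\})$, even if roots of polynomials of bounded degree have unit cost. For $m\le p$ it is therefore optimal to compute all $mnp^2$ distances, although a solution can be verified with $O((m+n)p^2)$ operations. The proof rests on a general theorem that converts a computation tree into a Boolean query algorithm. It covers every dimension $d\ge 2$ and every positive rational power of the distance other than the even integers. We also reduce a covering version of Hopcroft's problem to two of the original quadratic models in $\mathbb R^3$.

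**Keywords** Center location · Uncertain demand · Lower bounds · Algebraic computation trees

## 1 Introduction

Single facility minimax problems in the plane have a long record of fast algorithms. Megiddo [17] solved the Euclidean 1-center problem in linear time, and Dyer [8] did the same with weights and addends. In the discrete version the server must be placed at one of $m$ given sites. When the sites are the $n$ demand points, the complexity of the unweighted Euclidean problem is $\Theta(n\log n)$ [15].

Puerto, Rodríguez-Chía and Tamir [18] extended these results to costs whose level sets are convex and piecewise quadratic, with a constant number of pieces. They solve the discrete problem in $O((m+\lambda_5(n))\log^3 n)$ time, where $\lambda_5(n)$ is nearly linear, instead of evaluating all $mn$ costs. Their motivating example is the model of Foul [10]. There a customer has independent uniform coordinates, and its cost is the expected *rectilinear* distance to the server. They also cover the round-trip model, where the cost involves a sum of *two* Euclidean distances.

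This paper asks whether the saving survives when these two examples are combined, so that the cost is an expected Euclidean distance. To keep the cost algebraic, let each coordinate of a customer be uniform over a list of $p$ given reals. Enumeration then takes $O(mnp^2)$ operations.

We prove that $\Omega(np^2\min\{m,p\})$ operations are necessary whenever $m\ge3$ and $p$ is at least a constant $p_0$. The bound concerns exact algorithms on real inputs, modeled as randomized algebraic computation trees with roots of bounded degree. It uses no complexity hypothesis. It gives no information for constant $p$, the case that corresponds to [18]. It does show that no algorithm of this kind handles general sums of distances in the time of $O((m+n)^{2-\epsilon})$ cost evaluations. Table 1 compares the bound with the piecewise linear and polynomial cases.

**Table 1** Discrete planar problem, $p$ values per coordinate, $3\le m\le p$, $p\ge p_0$

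| Expected cost | Complexity | Reference |
|---|---|---|
| Rectilinear distance | $O(np\log p)$ | Sect. 2, [21] |
| Euclidean distance to a fixed even power | $O(np)$ | Sect. 2 |
| Euclidean distance, or any other fixed positive rational power of it | $\Theta(mnp^2)$ | Corollary 4.1 |

The best unconditional bound that we have found in the literature on discrete 1-center problems is the $\Omega(n\log n)$ of [15]. Abboud et al. [1] give conditional quadratic bounds in superlogarithmic dimension. It has long been known that sums of distances have high algebraic degree [2]. The closest precedent for our result is due to Shamos and Yuval [19], who showed that computing the mean distance among $n$ points needs $\Omega(n^2)$ square roots.

In the center problem, however, most of the costs are not needed to justify the answer. To verify that a site is optimal, it suffices to evaluate its $n$ costs and one suitable cost at every other site. An argument that bounds the effort of verification therefore cannot give more than $(m+n)p^2$. We have to show that *finding* these $m+n$ costs is as expensive as evaluating all $mn$ of them.

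To do this we construct instances in which many costs are infinitesimally above or below a common value, independently of each other. We then prove that a tree of small depth can learn only a few of these signs (Theorem 3.1). Several ingredients are borrowed. Bézout's inequality was introduced to such questions by Strassen [20], and applied to computation trees by Ben-Or [4]. The multipliers in Sect. 3.3 are a form of the derivative computation of Baur and Strassen [3]. Leading terms at infinitesimal inputs, and their connection with the degree of a gradient, come from Grigoriev et al. [13] and Grigoriev [12], who treat arrangements and polyhedra. What we add is a simulation by adaptive queries, valid for any Boolean problem and in the presence of root operations, which charges each query the logarithm of an algebraic degree.

Section 2 defines the model. Section 3 proves the simulation theorem, and Sect. 4 derives the lower bound. Section 5 treats higher dimensions, including the question in [18] about extending the discrete planar algorithms to $\mathbb R^3$. Section 6 gives two applications, and Sect. 7 lists open questions. The standard results that we use are stated in the Appendix.

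## 2 The Model

Let $d\ge2$ and $p=p_1\ge p_2\ge\dots\ge p_d\ge1$, and put $P=p_1\cdots p_d$. Customer $i$, $i=1,\dots,n$, is given by lists $X_{i1},\dots,X_{id}$ of reals, of lengths $p_1,\dots,p_d$. The entries are arbitrary and may be repeated. The coordinates of the customer are independent and uniform over these lists. For a fixed rational $t>0$, its expected cost for a server at $x\in\mathbb R^d$ is

$$H_i(x)=\frac1P\sum_{\omega\in X_{i1}\times\dots\times X_{id}}\|x-\omega\|^t ,$$

where the norm is Euclidean. We call the points $\omega$ the *grid points* of the customer. The main case is $d=2$, $t=1$.

Set $U(x)=\max_iH_i(x)$. Given sites $v_1,\dots,v_m$, the discrete problem is

$$z^*=\min_{j=1,\dots,m}U(v_j).\tag{1}$$

The *search version* asks for an optimal index $j$. The *decision version* asks whether $z^*\le1$. A lower bound for the latter also applies to computing $z^*$.

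For fixed $d$, enumeration solves (1) in $O(mnP)$ operations. If $t$ is an even integer, $H_i$ is a polynomial of bounded degree whose coefficients follow from the moments of the lists, so $O(n(p+m))$ operations suffice. An expected rectilinear distance can be evaluated in $O(\log p)$ time after sorting the lists [21], which gives $O(n(p+m)\log p)$.

From now on $t$ is not an even integer. We write $t/2=a/b$ in lowest terms, so that $b\ge2$.

### 2.1 The Model of Computation

Fix an integer $\delta\ge\max\{2a,b\}$. In a *computation tree*, an operand is an input, a real constant, or a value computed earlier on the same path. An internal node does one of the following.

1. It applies $+$, $-$, $\times$ or $/$ to two operands.
2. It computes the $k$-th smallest distinct real root, for a prescribed $k$, of a monic polynomial of degree at most $\delta$ whose coefficients are operands.
3. It branches three ways on the sign of an operand.

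The leaves carry output labels. Each operation must be defined on all inputs that reach it. This model includes real RAM algorithms without the floor function, as well as the quartic roots used in [18].

A *randomized tree of depth $T$* is a probability distribution on finitely many trees of depth at most $T$. On every input it must be correct with probability at least $2/3$.

We may assume that the polynomial at a root node has no multiple complex root. Indeed, its squarefree part is found by Euclid's algorithm, which multiplies the depth by a factor depending only on $\delta$.

## 3 Converting a Computation Tree into a Query Algorithm

A *query algorithm* reads entries of an unknown vector $\chi\in\{-1,1\}^M$ adaptively, and is charged only for the entries it reads. In this section the entries record the outcomes of comparisons with thresholds of high algebraic degree.

Let $S\subset\mathbb R^M$ and $Y\subset\mathbb R^L$ be open boxes containing the origin, with coordinates $s$ and $y$. Let $D>\delta$. A *Nash function* is a function that is analytic and semialgebraic. We make three assumptions.

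**(A1)** $\sigma_1,\dots,\sigma_M$ are Nash functions on $Y$ that vanish at the origin. Each has degree at most $D$ over the field $\mathbb R(y)$, and together they generate an extension of degree $D^M$.

**(A2)** $u=(u_1,\dots,u_\ell)$ is a continuous semialgebraic map on $S\times Y$. It satisfies a system $\Phi(s,y,u)=0$ of $\ell$ real polynomial equations of degree at most $\delta$ in $(s,u)$. The matrix $\partial\Phi/\partial u$ is nonsingular on the graph of $u$.

**(A3)** Each $\chi\in\{-1,1\}^M$ has a set $\mathrm{Sol}(\chi)$ of acceptable labels. A randomized tree of depth $T$ receives $(s,y,u(s,y))$. Whenever $\operatorname{sign}(s_e-\sigma_e(y))=\chi_e$ for all $e$, it returns a label in $\mathrm{Sol}(\chi)$ with probability at least $2/3$.

We will obtain a query algorithm for $\mathrm{Sol}$ that reads $O((T+\ell)/\log(D/\delta))$ entries.

### 3.1 The Test Inputs

Let $\eta=(\eta_1,\dots,\eta_L)$ be algebraically independent positive infinitesimals over $\mathbb R$. Put $K_0=\mathbb R(\eta)$, and let $R$ be the real closure of this ordered field.

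Order $\mathbb Q^M$ lexicographically. Let $F$ be the field of series $h=\sum_\gamma c_\gamma\varepsilon^\gamma$ with coefficients in $R$ and well-ordered support in $\mathbb Q^M$. By Theorem A.2, $F$ is real closed and $F[\mathrm i]$ is algebraically closed. For $0\ne h\in F[\mathrm i]$, let $\operatorname{ord}h\in\mathbb Q^M$ be its smallest exponent. The corresponding term is the *leading term*, and it determines the sign when $h\in F$. We call the elements of $F$ *real*. Let $\mathbf 1_e$ be the $e$-th unit vector, and put $\varepsilon_e=\varepsilon^{\mathbf 1_e}$.

Semialgebraic functions and computation trees extend to $R$ and $F$ by Theorem A.1. A nonzero Nash function on $Y$ satisfies a polynomial equation over $\mathbb R[y]$ with nonzero constant term, so it does not vanish at $\eta$. Hence the elements $\sigma_e(\eta)\in R$ have over $K_0$ the degrees stated in (A1). For the rest of this section we denote them by $\sigma_e$.

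For each $\chi$ define

$$s^\chi_e=\sigma_e+\chi_e\varepsilon_e,\qquad u^\chi=u(s^\chi,\eta).$$

The point $(s^\chi,\eta)$ is infinitesimal, so it lies in the extension of $S\times Y$. Assumption (A3) is a first-order statement, because only finitely many trees are involved. It therefore holds for the *test input* $(s^\chi,\eta,u^\chi)$.

We need to know how $u^\chi$ depends on $\chi$. By the implicit function theorem for formal power series, there is a vector $\hat u$ with entries in $R[[X_1,\dots,X_M]]$ such that $\Phi(\sigma+X,\eta,\hat u(X))=0$ and $\hat u(0)=u(\sigma,\eta)$. We claim that

$$u^\chi=\hat u(\chi_1\varepsilon_1,\dots,\chi_M\varepsilon_M).\tag{2}$$

Both sides solve $\Phi(s^\chi,\eta,\cdot)=0$. Both equal $u(\sigma,\eta)$ up to terms of positive order, the left side by the continuity of $u$. Subtracting the two systems shows that their difference is annihilated by a matrix that equals $(\partial\Phi/\partial u)(\sigma,\eta,u(\sigma,\eta))$ up to terms of positive order. Such a matrix is nonsingular, and (2) follows.

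### 3.2 The Queries

Fix one tree of the distribution, and run it on the test input of $\chi$. At a branching node we *mark* the tested value, if it is nonzero. At a root node we mark all differences of two distinct roots of the polynomial in $F[\mathrm i]$.

Let $E_\nu(\chi)$ be the set of indices $e$ such that $(\operatorname{ord}h)_e\ne0$ for some value $h$ marked at one of the first $\nu$ nodes. Let $E(\chi)$ be this set at the end of the run.

Suppose that $\chi'$ agrees with $\chi$ on $E_\nu(\chi)$, and let $\Delta=\{e:\chi_e\ne\chi'_e\}$. Define an automorphism of $F[\mathrm i]$ by

$$\alpha\Big(\sum_\gamma c_\gamma\varepsilon^\gamma\Big)=\sum_\gamma c_\gamma\exp\Big(\pi\mathrm i\sum_{e\in\Delta}\gamma_e\Big)\varepsilon^\gamma .$$

It fixes $R[\mathrm i]$, preserves orders, and satisfies $\overline{\alpha h}=\alpha^{-1}\bar h$. By (2), it maps the test input of $\chi$ to that of $\chi'$. Since $\Delta$ is disjoint from $E_\nu(\chi)$, it preserves the leading term of every value marked at the first $\nu$ nodes.

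We show by induction along these nodes that the run for $\chi'$ follows the same edges and computes the $\alpha$-images of the values for $\chi$. This is clear at an arithmetic node. At a branching node the two tested values are both zero or have the same leading term, so their signs agree.

Consider a root node with polynomial $f$. By induction, the polynomial in the second run is $\alpha f$, so it also has real coefficients. Thus $\alpha f=\overline{\alpha f}=\alpha^{-1}f$, and $\alpha^2$ permutes the roots of $f$.

Let $\theta$ be a root. Every exponent $\gamma$ occurring in $\theta-\alpha^2\theta$ satisfies $\sum_{e\in\Delta}\gamma_e\notin\mathbb Z$. If this difference were nonzero, it would be a marked value whose order has a nonzero coordinate in $\Delta$, which is impossible. Hence $\alpha^2$ fixes every root. Since $\bar\theta$ is also a root,

$$\overline{\alpha\theta}=\alpha^{-1}\bar\theta=\alpha\bar\theta .$$

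So $\alpha\theta$ is real if and only if $\theta$ is real. Differences of roots keep their leading terms, and therefore $\alpha$ maps the $k$-th real root of $f$ to the $k$-th real root of $\alpha f$. This completes the induction.

The two runs now arrive at the same next node. If it is a leaf, their outputs coincide. Otherwise the values marked there correspond under $\alpha$, so $E_{\nu+1}(\chi')=E_{\nu+1}(\chi)$. Thus the entries of $\chi$ in $E_\nu(\chi)$ determine which entries are to be read next. Starting from $E_0=\emptyset$, we have proved the following.

**Lemma 3.1** *There is a deterministic query algorithm which, for every $\chi$, reads exactly the entries in $E(\chi)$ and returns the output of the tree on the test input of $\chi$.*

### 3.3 Counting the Queries

Fix $\chi$, and write $E=E(\chi)$ and $s=s^\chi$. Let $h_1,h_2,\dots$ be the marked values. We bound $|E|$ by estimating the degree of one field extension in two ways.

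Form a list $\zeta=(\zeta_1,\dots,\zeta_N)$ that starts with $u^\chi$. Going along the run, append the result of every arithmetic node, all the roots at every root node, a copy of every marked value, and its reciprocal. Then $N=\ell+O(T)$, where the constant depends only on $\delta$.

Each appended entry satisfies a defining equation over $K_0$ in $s$, the earlier entries and itself. The derivative of this equation with respect to the new entry is nonzero: it is $1$, a divisor, a marked value, or the derivative of a polynomial at a simple root. Together with $\Phi$, these equations form a system

$$\Psi(s,\zeta)=0\tag{3}$$

of $N$ equations over $K_0$ of degree at most $\delta$. Its Jacobian $\Psi_\zeta$ is block triangular and nonsingular.

Let $\partial_e=\chi_e\,\partial/\partial\varepsilon_e$, applied term by term. This is a derivation of $F[\mathrm i]$ that vanishes on $R[\mathrm i]$. We have $\partial_es_e=1$ and $\partial_es_{e'}=0$ for $e'\ne e$. For every $h\ne0$,

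$$\varepsilon_e\frac{\partial_eh}{h}=\chi_e(\operatorname{ord}h)_e+\text{terms of positive order}.\tag{4}$$

Choose numbers $c_k\in\mathbb R$ such that $\sum_kc_k(\operatorname{ord}h_k)_e\ne0$ for all $e\in E$. By the definition of $E$, this only requires avoiding finitely many hyperplanes. Let $f_e$ be the minimal polynomial of $\sigma_e$ over $K_0$. Define

$$\psi_e=\sum_kc_k\frac{\partial_eh_k}{h_k}\quad(e\in E),\qquad\qquad\psi_e=f_e(s_e)\quad(e\notin E).$$

By (4), and because $\sigma_e$ is a simple root of $f_e$,

$$\operatorname{ord}\psi_e=-\mathbf 1_e\quad(e\in E),\qquad\qquad\operatorname{ord}\psi_e=\mathbf 1_e\quad(e\notin E).\tag{5}$$

Put $K=K_0(\psi_1,\dots,\psi_M)$. We estimate $[K(s):K]$.

*The lower estimate.* By (A1) there are $D^M$ polynomials $B_k$ over $K_0$ whose values at $\sigma$ are linearly independent over $K_0$. Suppose that the elements $B_k(s)$ are linearly dependent over $K$. Clearing denominators and collecting the monomials in $\psi$ gives a nonempty sum

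$$\sum_\beta\psi^\beta A_\beta(s)=0,$$

where each $A_\beta$ is a nontrivial $K_0$-linear combination of the $B_k$. Since $A_\beta(\sigma)\ne0$, each $A_\beta(s)$ has order $0$. By (5), distinct monomials $\psi^\beta$ have distinct orders. The sum therefore cannot vanish, and so

$$[K(s):K]\ge D^M.\tag{6}$$

*The upper estimate.* Let $g$ be the row vector of length $N$ with $c_k/h_k$ in the position of the copy of $h_k$, and zeros elsewhere. Its entries are linear in $\zeta$, because the reciprocals are in the list. Put $\mu=g\Psi_\zeta^{-1}$. Applying $\partial_e$ to (3) gives $\Psi_{s_e}+\Psi_\zeta\,\partial_e\zeta=0$. Hence $\psi_e=g\,\partial_e\zeta=-\mu\Psi_{s_e}$ for $e\in E$.

It follows that $(s,\zeta,\mu)$ solves the following square system over $K$:

$$\begin{aligned}
\Psi&=0, &\qquad \mu\Psi_\zeta-g&=0,\\
-\mu\Psi_{s_e}&=\psi_e\quad(e\in E), &\qquad f_e(s_e)&=\psi_e\quad(e\notin E).
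\end{aligned}\tag{7}$$

The last $M-|E|$ equations have degree at most $D$. The other $2N+|E|$ have degree at most $\delta$.

We check that this solution is nonsingular. The Jacobian of the first $2N$ equations with respect to $(\zeta,\mu)$ is block triangular, with diagonal blocks $\Psi_\zeta$ and its transpose. So their full Jacobian has a kernel of dimension $M$. These equations have coefficients in $K_0$, so the $M$ independent vectors $\partial_{e'}(s,\zeta,\mu)$ lie in this kernel and form a basis of it.

On this basis, the differentials of the left sides of the remaining $M$ equations have the matrix $(\partial_{e'}\psi_e)$. By (4) and (5), the rescaled matrix $(\varepsilon_{e'}\partial_{e'}\psi_e/\psi_e)$ is diagonal with entries $\pm1$, up to terms of positive order. It is nonsingular, and hence so is the Jacobian of (7).

Theorem A.3 now gives

$$[K(s):K]\le\delta^{2N+|E|}D^{M-|E|}.$$

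Comparison with (6) yields $(D/\delta)^{|E|}\le\delta^{2N}$. Applying Lemma 3.1 to each tree of the distribution, we arrive at the main result of this section.

**Theorem 3.1** *There is a constant $C\ge1$, depending only on $\delta$, with the following property. If $D>\delta$ and (A1)–(A3) hold, then some randomized query algorithm reads at most*

$$\frac{C\,(T+\ell)}{\log_2(D/\delta)}$$

*entries and, for every $\chi$, returns a label in $\mathrm{Sol}(\chi)$ with probability at least $2/3$.*

## 4 Proving the Lower Bound for the Discrete Problem

We use only $r$ of the sites, where $3\le r\le\min\{m,p/2\}$ will be chosen later. The vector $\chi$ will be an $n\times r$ matrix that records the signs of $H_i(v_j)-1$.

### 4.1 The Boolean Problem

Call a column of $\chi$ *feasible* if all its entries are $-1$. It is well known that finding or detecting such a column takes $\Omega(nr)$ queries. We include the short argument.

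Let $\chi^0$ have exactly one entry $+1$ in each column, in independent uniform positions. Obtain $\chi^1$ by changing this entry to $-1$ in an independent uniformly chosen column $J$.

Run a deterministic algorithm with at most $q$ queries, none repeated, on $\chi^0$. A query in a column where fewer than $n/2$ entries have been read finds a $+1$ with conditional probability at most $2/n$. At most $2q/n$ columns receive any other query. So the expected number of entries $+1$ found is at most $4q/n$. The runs on $\chi^0$ and $\chi^1$ coincide unless the $+1$ of column $J$ is found. This has probability at most $4q/(nr)$, and the same bound holds for randomized algorithms by averaging.

An algorithm that decides, with success probability $2/3$, whether there is a feasible column must make the two runs differ with probability at least $1/3$. The same is true of an algorithm that names $J$ on $\chi^1$ with probability $2/3$, since its output on $\chi^0$ equals $J$ with probability at most $1/r\le1/3$.

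**Lemma 4.1** *Let $r\ge3$. A randomized query algorithm with success probability $2/3$ needs at least $nr/12$ queries to decide whether there is a feasible column. It needs as many to name the feasible column when there is exactly one.*

### 4.2 Instances with Tied Costs

We first construct an instance in which $H_i(v_j)=1$ for all $i$ and all $j\le r$, and in which these $nr$ costs can be perturbed independently.

In this instance all customers are identical. The first $r$ entries of $X_{i1}$ are $\tau,2\tau,\dots,r\tau$, and all other entries of all lists are zero. With $\phi(v,\xi)=\|v-(\xi,0,\dots,0)\|^t$, the common cost is

$$H^\tau(v)=\frac1p\Big(\sum_{k=1}^r\phi(v,k\tau)+(p-r)\phi(v,0)\Big).$$

For a unit vector $v$ with first coordinate $x$, and for small $\xi$,

$$\phi(v,\xi)=(1-2x\xi+\xi^2)^{t/2}=\sum_{k\ge0}C_k(x)\xi^k .$$

The polynomial $C_k$ has degree at most $k$, and its coefficient of $x^k$ is $(-2)^k\binom{t/2}{k}$. This is nonzero because $t/2$ is not an integer. Hence $C_1,\dots,C_r$ are linearly independent on $(-1,1)$, and there are distinct $x_1,\dots,x_r\in(-1,1)$ with $\det(C_k(x_j))_{j,k=1}^r\ne0$. Choose unit vectors $v_j^0$ with these first coordinates.

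Since $H^0(v)=\|v\|^t$, for small $\tau$ there is a point $v_j(\tau)$ on the ray through $v_j^0$ with $H^\tau(v_j(\tau))=1$, and $v_j(\tau)\to v_j^0$ as $\tau\to0$. Consider the matrix

$$A(\tau)=\big(\phi_\xi(v_j(\tau),k\tau)\big)_{j,k=1}^r .$$

Invertible column operations replace its $(j,k)$ entry by the divided difference of $\phi_\xi(v_j(\tau),\cdot)$ at $\tau,\dots,k\tau$. As $\tau\to0$, this tends to $kC_k(x_j)$. So $A(\tau)$ is nonsingular for small $\tau>0$. Fix such a $\tau$, small enough that the sites $v_j=v_j(\tau)$ are distinct from each other and from the grid points.

Now let all the entries vary. Denote the first $r$ entries of $X_{i1}$ by $\xi_i=(\xi_{i1},\dots,\xi_{ir})$, and all the other entries of customer $i$ by $y_i$. Put $y=(y_1,\dots,y_n)$ and $\xi^0=(\tau,\dots,r\tau)$. Write

$$P\,H_i(v_j)=G_j(\xi_i,y_i)+G'_j(y_i).$$

Here $G_j$ is the sum over the $rP/p$ grid points whose first coordinate is one of the $\xi_{ik}$. The function $G'_j$ is the sum over the other $P'=P-rP/p\ge P/2$ grid points. Define

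$$s_{ij}=G_j(\xi_i,y_i)-G_j(\xi^0,0),\qquad\sigma_{ij}(y)=G'_j(0)-G'_j(y_i).$$

Then

$$H_i(v_j)=1+\frac{s_{ij}-\sigma_{ij}(y)}{P}.\tag{8}$$

At $(\xi^0,0)$, the Jacobian of $(G_1,\dots,G_r)$ with respect to $\xi_i$ is $(P/p)A(\tau)$. By the implicit function theorem [5, Sect. 2.9], the $\xi_{ik}$ are Nash functions of $(s,y)$ on a small product of boxes $S\times Y$. We shrink the boxes so that the grid points stay bounded and away from the sites, and the Jacobian stays nonsingular. The remaining $m-r$ sites are placed so far away that $U>1$ there.

Let $u$ consist of the $\xi_{ik}$ and of one variable $w$ for each summand $\|v_j-\omega\|^t$ of each $G_j(\xi_i,y_i)$. The system $\Phi$ consists of

$$w^b=\big(\|v_j-\omega\|^2\big)^a\ \text{ for each summand},\qquad\sum w=G_j(\xi^0,0)+s_{ij}\ \text{ for each }(i,j).$$

Its degree is at most $\delta$. The first group has a diagonal Jacobian in the variables $w$, with entries $bw^{b-1}\ne0$. Eliminating this block leaves the nonsingular Jacobians of $(G_1,\dots,G_r)$ with respect to the $\xi_i$. Thus (A2) holds, with

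$$\ell=nr+nr^2P/p\le2nr^2P/p.\tag{9}$$

### 4.3 The Degree of the Thresholds

Up to sign and an additive constant, $\sigma_{ij}$ is a sum of $P'$ functions $Q^{a/b}$. Here $Q=\|v_j-\omega\|^2$, and the coordinates of $\omega$ are $d$ distinct variables of $y_i$. So $\sigma_{ij}$ has degree at most $D=b^{P'}$ over $\mathbb R(y)$.

In $\mathbb C[y]$, the polynomial $Q$ is irreducible if $d\ge3$. If $d=2$, it is a product of two nonproportional conjugate linear factors. In both cases the real zero set of each irreducible factor is the affine subspace $\{\omega=v_j\}$. These subspaces are different for the $nrP'$ different summands, since they fix different variables, or fix the same variables to different values. The polynomials $Q$ are therefore squarefree and pairwise coprime.

Since $\gcd(a,b)=1$, a product $\prod(Q^a)^{n_Q}$ is a $b$-th power in $\mathbb C(y)$ only if $b$ divides every $n_Q$. By Theorem A.4, the functions $Q^{a/b}$ generate a Galois extension of $\mathbb C(y)$ of degree $b^{nrP'}=D^{nr}$. They are linearly independent, and each automorphism multiplies them by roots of unity.

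An automorphism that fixes every $\sigma_{ij}$ therefore fixes every summand, and is the identity. So the $\sigma_{ij}$ generate the whole extension. Their joint degree over $\mathbb R(y)$ is at least their joint degree over $\mathbb C(y)$, and at most $D^{nr}$. This proves (A1) with $M=nr$.

### 4.4 Completing the Proof

Suppose that a randomized tree of depth $T$ solves the search version or the decision version of (1). Apply it to the above instances, treating the sites as constants. By (8), $U(v_j)<1$ if column $j$ of the sign matrix is feasible, and $U(v_j)>1$ otherwise. So (A3) holds for one of the two problems of Lemma 4.1. (In the search problem every label is acceptable unless exactly one column is feasible.)

If $p\ge4\log_2\delta$, then $\log_2(D/\delta)\ge P/2-\log_2\delta\ge P/4$. Theorem 3.1, Lemma 4.1 and (9) give

$$T\ge\frac{nrP}{48C}-\frac{2nr^2P}{p}.$$

Take $r=\min\{m,\lfloor p/(192C)\rfloor\}$. This is admissible when $m\ge3$ and $p\ge576C$, and it yields $T\ge nrP/(96C)$. We have established our main result.

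**Theorem 4.1** *Let $t$ be a positive rational that is not an even integer, and let $\delta$ be as in Sect. 2.1. There are constants $c>0$ and $p_0$, depending only on $\delta$, such that the following holds for all $d\ge2$, $n\ge1$, $m\ge3$ and $p\ge p_0$. Every randomized computation tree for the search version or the decision version of* (1) *has depth at least*

$$c\,nP\min\{m,p\}.$$

**Corollary 4.1** *For such $t$, fixed $d$, $p\ge p_0$ and $3\le m\le p$, both the deterministic and the randomized computation tree complexity of* (1) *are $\Theta(mnP)$. In the plane, with $p$ values per coordinate, they are $\Theta(mnp^2)$.*

## 5 Extensions to $\mathbb R^d$

The constants in Theorem 4.1 do not depend on $d$. Taking $p_1=\lceil p_0\rceil$ and $p_2=\dots=p_d=2$, we get a bound of $\Omega(2^d)$ for one customer and three sites, an input of $O(d)$ numbers. In this extreme case the high degree alone is responsible, as in the separation argument of Cucker [7].

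Theorem 4.1 does not apply to the quadratic models of [18], whose degree is bounded. That paper asks how its discrete algorithms could be extended to $d\ge3$. On this question we obtain a reduction, but not an unconditional bound.

Given $m$ points and $n$ lines in the plane, *Hopcroft's problem* asks whether some point lies on a line. Its *covering version* asks whether every point does. For $m=n$, standard methods solve both in $n^{4/3+o(1)}$ time (see [6]), and we know of no better exponent on the real RAM. We do not claim that the two versions are equivalent. The idea of squaring the equation of a line, used below, is taken from Erickson [9].

In the round-trip model, the cost of a customer at $\omega$ with depot $\omega'$ is $\|x-\omega\|+\|\omega-\omega'\|+\|\omega'-x\|$. In Foul's model, a customer is uniform in an axis-parallel box, and its cost is a positive weight times its expected rectilinear distance. A coordinate that is uniform on an interval of length $\rho$ with midpoint $A$ contributes $(x-A)^2/\rho+\rho/4$ inside the interval, and $|x-A|$ outside it [10].

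**Proposition 5.1** *The covering version reduces in $O(m+n)$ operations to the discrete 1-center problem in $\mathbb R^3$ with $m$ sites and $n$ customers. This holds both for the unweighted round-trip model and for Foul's model.*

*Proof* For the round-trip model, represent each point and each line by homogeneous coordinates of unit length, $v_j$ and $\omega_i$. Incidence then means $\omega_i\cdot v_j=0$. Put customer $i$ at $\omega_i$ and its depot at $-\omega_i$. Its cost at $v_j$ is

$$2+\sqrt{2-2\,\omega_i\cdot v_j}+\sqrt{2+2\,\omega_i\cdot v_j}\le2+2\sqrt2,$$

with equality exactly at incidences. The optimal value is $2+2\sqrt2$ if and only if every point is covered.

For Foul's model, change coordinates in linear time so that every line has the form $x_2=a_ix_1+b_i$ with $a_i>0$. Put

$$q_i(x)=-\frac{(x_2-a_ix_1-b_i)^2}{2a_i},\qquad g(x)=\Gamma(x_1^2+x_2^2)-x_1x_2,$$

where $\Gamma$ exceeds all $a_i/2$ and $1/(2a_i)$. The mixed terms cancel in $q_i+g$. Completing the squares gives

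$$q_i(x)+g(x)=\alpha_i(x_1-A_i)^2+\beta_i(x_2-B_i)^2-\gamma_i,$$

with $\alpha_i,\beta_i>0$ and $\gamma_i\ge0$. Take the rectangle with center $(A_i,B_i)$ and sides $\Lambda/\alpha_i$ and $\Lambda/\beta_i$, where $\Lambda$ is so large that every rectangle contains all the points. At these points the planar expected distance is

$$\frac{q_i(x)+g(x)+\gamma_i}{\Lambda}+\frac\Lambda4\Big(\frac1{\alpha_i}+\frac1{\beta_i}\Big).\tag{10}$$

Lift each point $x$ to the site $(x,g(x)/\Lambda)$. Give all customers a third interval that lies above all sites and has midpoint $Z>0$. This adds $Z-g(x)/\Lambda$ to (10). The total is $\kappa_i+q_i(x)/\Lambda$, for a constant $\kappa_i>0$. With weight $1/\kappa_i$, the cost is at most $1$, with equality exactly at incidences. The optimal value is $1$ if and only if every point is covered. □

A nearly linear algorithm for either model in $\mathbb R^3$ would therefore give one for the covering version.

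## 6 Applications

### 6.1 Sums of Distances and Round Trips

Suppose that each of the $n$ planar costs is a sum of distances to $p$ given points. This includes (1) with $t=1$ and $p_2=1$, up to scaling. So does the round-trip model in which a customer has $p$ packages, each needing its own trip, as is seen by letting each depot coincide with its pickup point. For one package per customer the discrete problem is solved in nearly linear time [18, Proposition 6.8].

**Proposition 6.1** *For $p\ge p_0$ and $3\le m\le p$, both discrete problems have randomized computation tree complexity $\Theta(mnp)$. Hence an upper bound $O(p^\alpha(m+n)^\beta)$ that is valid for all $m$, $n$ and $p$ must have $\alpha+\beta\ge3$.*

*Proof* Enumeration gives the upper bound, and Theorem 4.1 with $P=p$ gives the lower bound. For the last claim take $m=n=p$. □

In particular, any extension of the algorithm of [18] that remains nearly linear in $m+n$ must be at least nearly quadratic in $p$.

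### 6.2 Evaluating Foul's Objective in the Plane

For deterministic rectilinear demand, [18] solves the discrete problem by evaluating $U$ at all sites in $O(n\log n)$ time. A comparable procedure for Foul's model would solve Hopcroft's problem itself.

**Proposition 6.2** *Hopcroft's problem reduces in $O(m+n)$ operations to evaluating the objective of Foul's planar model, with $n$ customers, at $m$ points.*

*Proof* In (10), use a separate value $\Lambda_i$ for each customer, and give the customer the weight $\Lambda_i$. Choose $\Lambda_i>0$ so that $\gamma_i+\Lambda_i^2(1/\alpha_i+1/\beta_i)/4=Z$, where the common number $Z$ is so large that every rectangle contains all the points. At these points the costs are $q_i(x)+g(x)+Z$. Hence $U(x)=g(x)+Z$ if and only if $x$ lies on a line. □

## 7 Final Comments and Questions

For fixed dimension, $p\ge p_0$ and $3\le m\le p$, we have determined the computation tree complexity of the discrete 1-center problem with expected Euclidean costs. In this range, the even integers are the only positive rational powers of the distance for which enumeration can be improved by more than a constant factor. The result concerns exact computation over the reals. It does not restrict approximation algorithms, or algorithms for inputs of bounded precision.

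Two questions remain open. First, our bound stops growing when $m$ exceeds $p$, because a planar customer has only $O(p)$ parameters with which to perturb its costs independently. We do not know the complexity when $m$ and $n$ are both much larger than $p$. Second, we do not know whether the covering version in Proposition 5.1 can be replaced by Hopcroft's problem itself.

## Appendix

The proofs rely on the following standard results.

**Theorem A.1** (Transfer, [5, Chap. 5]) *A first-order statement in the language of ordered fields, with parameters in a real closed field, holds in that field if and only if it holds in any given real closed extension.*

**Theorem A.2** ([16]) *The series with well-ordered support in a divisible ordered abelian group, and with coefficients in an algebraically closed field, form an algebraically closed field. Consequently, if the coefficient field is real closed, so is the field of series.*

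**Theorem A.3** (Bézout) *Let $K$ be a field of characteristic zero, and let $f_1,\dots,f_N\in K[X_1,\dots,X_N]$. Let $\xi$ be a common zero, in an extension of $K$, at which the Jacobian is nonsingular. Then $[K(\xi):K]\le\prod_i\deg f_i$.*

Indeed, $\xi$ is algebraic over $K$ [14, Chap. VIII, §5]. Its $[K(\xi):K]$ conjugates are nonsingular, hence isolated, zeros. The number of isolated zeros is at most the product of the degrees [11, Example 12.3.1].

**Theorem A.4** (Kummer, [14, Chap. VI, §8]) *Let $K\supseteq\mathbb C$ be a field, let $b\ge2$, and let $g_1,\dots,g_N\in K^*$. Suppose that $\prod g_i^{n_i}$ is a $b$-th power in $K$ only when $b$ divides every $n_i$. If $w_i^b=g_i$, then $K(w_1,\dots,w_N)$ is a Galois extension of $K$ of degree $b^N$. It has the basis $\prod w_i^{n_i}$, $0\le n_i<b$, and its automorphisms multiply the $w_i$ by arbitrary $b$-th roots of unity.*
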